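\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large \bf A Corrected Consistency Theorem for the Ensemble Modified Cholesky Estimator of a Precision Matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kang and Deng estimate a precision matrix by averaging its modified Cholesky factors over $M$ random variable orders and thresholding the result.
Their main theorem asserts consistency in Frobenius norm when $p\log p=o(n)$.
That theorem is false, so it has no proof at its stated strength.
We give a $2\times2$ counterexample, and show that no other estimator has the asserted property either.
We then prove a corrected theorem by comparing the estimator directly with the inverse sample covariance matrix.
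When the penalty and threshold are small, as they are in the original proof, the estimator with $M\ge2$ is consistent if and only if $p^2=o(n)$ and the square of the off-diagonal part of the precision matrix tends to zero in Frobenius norm.
For $M=1$ the first condition alone is necessary and sufficient.
The proof uses no theory of sparse regression.
\end{abstract}

\section{Introduction}
The precision matrix of a Gaussian vector records which coordinates are conditionally independent, and its estimates are used in discriminant analysis and portfolio selection.
Let $x_1,\ldots,x_n$ be an independent sample from the $p$-variate distribution $N(0,\Sigma_0)$, and put $\Omega_0=\Sigma_0^{-1}$.
Both $p$ and $\Omega_0$ may change with $n$.
We call an estimator $\hat\Omega$ consistent if $\|\hat\Omega-\Omega_0\|_F\to0$ in probability, where $\|\cdot\|_F$ is the Frobenius norm.

Pourahmadi (1999) \cite{Pourahmadi} used the modified Cholesky decomposition (MCD) to describe $\Omega_0$ by successive regressions, and Huang et al.\ (2006) \cite{Huang} penalized their coefficients.
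These regressions require an order of the variables.
Zheng et al.\ (2017) \cite{Zheng} avoided choosing one by averaging the covariance estimates from many orders.
Kang et al.\ (2025) \cite{KGLD} studied a weighted version of that average.
Kang and Deng (2017) \cite{KD} proposed to average the two Cholesky factors separately and to multiply them afterwards, a construction that Cao and Zhang (2019) \cite{Cao} carried over to a Bayesian setting.
Theorem 1 of \cite{KD} asserts that the resulting estimator is consistent.
Its argument starts from a convergence rate for penalized Cholesky factors, whose proof is referred to other work.

In this paper we show that the assertion is false, and determine what is true in its place.
There are two obstructions.
Different orders estimate different factors, so averaging the factors creates a bias that persists as $n\to\infty$.
Also, the hypotheses involve no sparsity and allow more unknown entries than observations.
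We know of no earlier correction.
The replacement theorem rests on one observation: the penalty allowed in \cite{KD} is negligible, and without a penalty every order factorizes the same matrix, the inverse of the sample covariance matrix.
Hence one Gaussian matrix bound handles all orders at once, and a variance identity gives the bias exactly.

Section \ref{sec:mcd} recalls the MCD and derives this identity, and Section \ref{sec:est} defines the estimator.
Section \ref{sec:theory} states the disproof and the corrected theorem, which Section \ref{sec:app} applies to the models of \cite{KD}.
Section \ref{sec:disc} comments on the scope of the results.
The proofs are collected in the Appendix.

\section{Revisit of the Decomposition under Several Orders}\label{sec:mcd}
Let $\Omega=\Sigma^{-1}$ be positive definite, let $X\sim N(0,\Sigma)$, and fix an order of $\{1,\ldots,p\}$.
For an index $j$, let $J$ be the set of its predecessors.
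Let row $j$ of $T$ have the entry $1$ in position $j$, the entries $-(\Sigma_{JJ})^{-1}\Sigma_{Jj}$ in the positions $J$, and zeros elsewhere.
The coordinates of $TX$ are the successive regression residuals, so $D=T\Sigma T'$ is diagonal and
\[
\Omega=T'D^{-1}T .
\]
This is the MCD of $\Omega$ under the given order.
We keep the original labels of the variables, so $T$ is unit lower triangular once its rows and columns are listed in that order.

The factors depend on the order. For example, take
\begin{equation}\label{eq:ex}
\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
\Omega=\frac13\begin{pmatrix}4&-2\\-2&4\end{pmatrix}.
\end{equation}
The two orders give
\[
T_1=\begin{pmatrix}1&0\\-1/2&1\end{pmatrix},\quad D_1=\diag(1,\tfrac34),
\qquad T_2=T_1',\quad D_2=\diag(\tfrac34,1).
\]
Their averages $\bar T$ and $\bar D=\frac78I$ satisfy
\begin{equation}\label{eq:exbias}
\bar T'\bar D^{-1}\bar T=\frac1{14}\begin{pmatrix}17&-8\\-8&17\end{pmatrix},
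\qquad \|\Omega-\bar T'\bar D^{-1}\bar T\|_F=\frac{\sqrt{82}}{42}>\frac15 .
\end{equation}

In general, let $(T_k,D_k)$, $k=1,\ldots,M$, be the factors of $\Omega$ under $M$ orders, and let $\bar T,\bar D$ be their averages.
Define the averaging bias
\[
B(\Omega)=\Omega-\bar T'\bar D^{-1}\bar T .
\]
It vanishes when $M=1$.
Put $U_k=D_k^{-1}T_k$ and $U_*=\bar D^{-1}\bar T$.
For every $p\times p$ matrix $V$,
\begin{equation}\label{eq:var}
\frac1M\sum_{k=1}^M(U_k-V)'D_k(U_k-V)=B(\Omega)+(U_*-V)'\bar D(U_*-V),
\end{equation}
because both sides expand to $\Omega-\bar T'V-V'\bar T+V'\bar DV$.
Taking $V=U_*$ shows that $B(\Omega)$ is a weighted variance of the $U_k$.
In particular $B(\Omega)\succeq0$, where $\succeq$ is the positive semidefinite order.
This positivity is an instance of the classical joint convexity of $(T,D)\mapsto T'D^{-1}T$; see Lieb and Ruskai (1974) \cite{LR}.

\section{The Ensemble Sparse Estimator}\label{sec:est}
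The estimator of \cite{KD} is built as follows.
Draw $M$ uniformly random orders, independently of each other and of the data.
Let $\mathbb X$ be the $n\times p$ data matrix.
If $J$ is the set of predecessors of $j$ in the $k$th order, regress column $j$ on the columns in $J$ by the Lasso,
\begin{equation}\label{eq:lasso}
\hat a_{kj}=\arg\min_a\ |\mathbb X_j-\mathbb X_Ja|^2+\lambda_{kj}|a|_1 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $L_1$ norm, and $\lambda_{kj}\ge0$.
Row $j$ of $\hat T_k$ has $1$ in position $j$, $-\hat a_{kj}$ in the positions $J$, and zeros elsewhere.
The sample variances of the residuals form $\hat D_k=\diag(\hat T_kS_c\hat T_k')$, where $S_c$ is the centered sample covariance matrix with divisor $n-1$.

Let $\tilde T$ and $\tilde D$ be the averages of the $\hat T_k$ and the $\hat D_k$.
Obtain $\tilde T_\delta$ by setting to zero the entries of $\tilde T$ of absolute value at most $\delta$.
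The estimator of \cite{KD}, and the plain average in the manner of \cite{Zheng}, are respectively
\[
\tilde\Omega_\delta=\tilde T_\delta'\tilde D^{-1}\tilde T_\delta
\qquad\text{and}\qquad
\bar\Omega=\frac1M\sum_{k=1}^M\hat T_k'\hat D_k^{-1}\hat T_k .
\]

The model in \cite{KD} has known mean zero, while the algorithm there takes centered data.
We allow both conventions.
Put $m=n-1$ if the columns of $\mathbb X$ have been centered and $m=n$ otherwise, and let $S=\mathbb X'\mathbb X/m$.
Throughout, $\lambda$ is a nonrandom number with $\sum_j\lambda_{kj}\le\lambda$ for every $k$.
The numbers $\lambda$, $\delta$ and $M$ may depend on $n$.

\section{Consistency Property}\label{sec:theory}
As in \cite{KD}, suppose that for a constant $h$,
\begin{equation}\label{eq:h}
\text{all eigenvalues of $\Omega_0$ lie in }(1/h,\,h).
\end{equation}
Theorem 1 of \cite{KD} asserts that $\tilde\Omega_\delta$ is consistent whenever \eqref{eq:h} holds and
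\begin{equation}\label{eq:KD}
p\log p=o(n),\quad \lambda=O\Big(\frac{\log p}{n}\Big),\quad
\delta=O\Big(\sqrt{\frac{\log p}{nM}}\Big),\quad M=O(p).
\end{equation}
Each part of the next theorem contradicts this assertion.

\begin{theorem}\label{thm:false}
(a) Let $p=M=2$ and $\lambda=\delta=0$, and let $\Omega_0$ be the precision matrix in \eqref{eq:ex}.
Then \eqref{eq:h} and \eqref{eq:KD} hold, but $P(\|\tilde\Omega_\delta-\Omega_0\|_F>1/5)\to1/2$.

(b) Let $p^2/n\to\infty$, as happens for $p=\lfloor n^{2/3}\rfloor$, which satisfies $p\log p=o(n)$.
For every sequence of possibly randomized estimators $\hat\Omega$, there is a sequence $\Omega_0$ satisfying \eqref{eq:h} with $h=3$ such that $P(\|\hat\Omega-\Omega_0\|_F\ge1/8)\to1$.
\end{theorem}

The two parts correspond to two steps in the Appendix of \cite{KD}.
The first step identifies the population factor under every order, once the labels are restored, with a single matrix $T_0$.
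Example \eqref{eq:ex} shows that these factors differ.
The second step uses $\|\sum_kA_k\|_F^2\le\sum_k\|A_k\|_F^2$, where a factor $M$ is missing on the right.

For the corrected statement, write $A^\circ=A-\diag A$ for the off-diagonal part of a matrix, and set
\[
\eta=\frac{\lambda\sqrt p}{n}+p\delta,\qquad
b=\begin{cases}0,&M=1,\\ \|(\Omega_0^\circ)^2\|_F,&M\ge2.\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:h}, $p=o(n)$ and $\eta\to0$, and let $M\ge1$ be arbitrary. Then
\begin{equation}\label{eq:rate}
\|\tilde\Omega_\delta-\Omega_0\|_F=O_P\Big(\frac p{\sqrt n}+b+\eta\Big).
\end{equation}
Moreover, $\tilde\Omega_\delta$ is consistent if and only if $p^2=o(n)$ and $b\to0$.
The plain average $\bar\Omega$ is consistent if and only if $p^2=o(n)$.
\end{theorem}

Conditions \eqref{eq:KD} imply $p=o(n)$ and $\lambda\sqrt p/n\to0$, and they would do so even if the squared loss in \eqref{eq:lasso} were divided by $n$.
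The only further requirement in Theorem \ref{thm:main} is $p\delta\to0$.
It follows from \eqref{eq:KD} if $p^2\log p=o(n)$, and also if $p=O(M)$.
The proof in \cite{KD} uses $p=O(M)$ when it replaces $p^2\log p/(nM)$ by $p\log p/n$.
Thus Theorem \ref{thm:main} decides consistency in the whole regime addressed by that proof.

\section{Application}\label{sec:app}
In this section let $M\ge2$, $p=o(n)$ and $\eta\to0$.
The diagonal of $(\Omega_0^\circ)^2$ shows that $b\ge\max_{i\ne j}(\Omega_0)_{ij}^2$.
Hence, for a fixed dimension and a fixed $\Omega_0$, the estimator $\tilde\Omega_\delta$ is consistent exactly when $\Omega_0$ is diagonal.

The same inequality covers five of the six simulation models of \cite{KD}, whether or not $p$ grows.
The eigenvalues lie in $[0.19,2.6]$ for Models 1 and 2, in $[0.5,5.5]$ for Model 3, in $[1/3,3]$ for Model 4, and in $[4,324]$ for Model 6.
Each of these matrices has an off-diagonal entry of absolute value at least $1/2$.
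So $\tilde\Omega_\delta$ is inconsistent in all five, however large $M$ is.
Model 5 is diagonal, and violates \eqref{eq:h} if $p\to\infty$.

Weak dependence is compatible with consistency.
Let $\Omega_0$ be tridiagonal, with unit diagonal and adjacent entries $\rho=\rho_n\in[0,1/4]$.
Then $b$ is of order $\sqrt p\,\rho^2$, so consistency holds exactly when $p^2=o(n)$ and $\rho=o(p^{-1/4})$.

\section{Discussion}\label{sec:disc}
With a small penalty and threshold, the ensemble estimator is essentially $S^{-1}$ minus a positive semidefinite matrix that measures how much the Cholesky factors vary with the order.
Averaging the products instead of the factors removes this bias.
The restriction on the dimension has a different source, and by Theorem \ref{thm:false}(b) the range $p\log p=o(n)$ can be reached only under further assumptions on $\Omega_0$, such as sparsity.

Theorem \ref{thm:main} does not classify thresholds with $p\delta\not\to0$, some of which \eqref{eq:KD} permits when $M$ is much smaller than $p$.
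Nor does it analyze tuning by cross validation or an information criterion.
In particular, it does not conflict with the simulations of \cite{KD}, where $n=50$, $p\ge30$ and the tuning is chosen from the data.

\section{Appendix}
We write $\|A\|$ for the spectral norm and $\|A\|_4=\|A'A\|_F^{1/2}$ for the Schatten $4$-norm, so that $b=\|\Omega_0^\circ\|_4^2$ when $M\ge2$.
The following facts are standard \cite{Bhatia}.
Multiplying by $A$ on either side increases $\|\cdot\|_4$ and $\|\cdot\|_F$ by a factor of at most $\|A\|$.
The Frobenius norm is monotone on positive semidefinite matrices.
Finally,
\[
|\tr(A_1A_2A_3A_4)|\le\prod_i\|A_i\|_4,\qquad
\|A\|_4^2\le\|A\|\,\|A\|_F,\qquad \|A^\circ\|_4\le2\|A\|_4 ,
\]
the last because $\|\diag A\|_4\le\|A\|_4$.
The letters $c,C$ denote positive constants depending only on $h$.

Lemmas \ref{lem:upper} and \ref{lem:reduce} suffice for the rate \eqref{eq:rate}.
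Lemmas \ref{lem:proj} and \ref{lem:lower} serve only to show that $b\to0$ is necessary.

The first lemma bounds a Cholesky factor through triangular truncation, a familiar device in perturbation theory (compare \cite{EM}).
The truncation inequality is a case of Macaev's theorem \cite{GK}.
We include its short proof, which follows M.~Riesz's argument for conjugate functions.

\begin{lemma}\label{lem:upper}
Let $\Omega$ and a diagonal matrix $\Lambda$ have all eigenvalues in $[1/h,h]$.
Let $(T,D)$ be the factors of $\Omega$ under any order, and $U=D^{-1}T$.
Then $\|D^{\pm1}\|\le h$, $\|T^{\pm1}\|\le h$, and
\begin{equation}\label{eq:factor}
\|U-\Lambda\|_4+\|T^{-1}-I\|_4\le C\|\Omega-\Lambda\|_4 .
\end{equation}
Consequently, for any $M$ orders, $\|B(\Omega)\|_F\le C\|\Omega^\circ\|_4^2$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:upper}]
Relabel the variables so that $T$ is lower triangular.
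The conditional variance $D_{jj}$ lies between $1/\Omega_{jj}\ge1/h$ and $\Sigma_{jj}\le h$.
Both factors of $T=D^{1/2}(D^{-1/2}T)$ therefore have singular values in $[h^{-1/2},h^{1/2}]$, which gives the spectral bounds.

Next we show that the strictly lower triangular part $A_-$ of any matrix $A$ satisfies $\|A_-\|_4\le7\|A\|_4$.
Let $N$ be strictly lower triangular, with symmetric part $N_s$ and antisymmetric part $N_a$.
Expand $0=\tr(N_s+N_a)^4$.
The terms with an odd number of factors $N_a$ have trace zero, and six mixed terms remain, so
\[
\|N_s\|_4^4+\|N_a\|_4^4\le6\|N_s\|_4^2\|N_a\|_4^2 .
\]
Hence $\|N\|_4\le(1+\sqrt6)\min(\|N_s\|_4,\|N_a\|_4)$.
Write $A^\circ=A_-+A_+$.
The matrix $A_-+A_+'$ has the same symmetric part as $A^\circ$, and $A_--A_+'$ has the same antisymmetric part.
Both are strictly lower triangular, so their average $A_-$ has norm at most $(1+\sqrt6)\|A^\circ\|_4\le7\|A\|_4$.

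Since $\Omega T^{-1}=U'$,
\[
(\Omega-\Lambda)T^{-1}=(U-\Lambda)'-\Lambda(T^{-1}-I).
\]
On the right, the first term is upper triangular and the second is strictly lower triangular.
Each thus has $4$-norm at most $8h\|\Omega-\Lambda\|_4$, which proves \eqref{eq:factor}.
Finally, \eqref{eq:var} with $V=\Lambda=\diag\Omega$ gives
$\|B(\Omega)\|_F\le h\max_k\|U_k-\Lambda\|_4^2\le C\|\Omega^\circ\|_4^2$.
\end{proof}

Under either centering convention, $G=\Omega_0^{1/2}S\Omega_0^{1/2}-I$ has the law of $Y'Y/m-I$, where $Y$ is an $m\times p$ matrix of independent standard normal variables.
We use the following bound of Davidson and Szarek \cite[Theorem II.13]{DS}.
If $m\ge p$ and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $Y$ are within $\sqrt p+t$ of $\sqrt m$.
For $p=o(n)$ it gives
\begin{equation}\label{eq:DS}
\|G\|=O_P(\sqrt{p/n}),\qquad\text{and}\qquad
P\big(\|G\|\le5\sqrt{p/m}\big)\to1\ \text{ if }p\to\infty .
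\end{equation}
In Lemma \ref{lem:reduce} and the proof of Theorem \ref{thm:main} we work on the event $\|G\|\le1/2$, whose probability tends to one.
There $S^{-1}$ has its eigenvalues in $[1/(2h),2h]$, and
\begin{equation}\label{eq:Sinv}
\|S^{-1}-\Omega_0\|_F\le2h\sqrt p\,\|G\|=O_P(p/\sqrt n).
\end{equation}

\begin{lemma}\label{lem:reduce}
Under the assumptions of Theorem \ref{thm:main}, both
$\|\tilde\Omega_\delta-S^{-1}+B(S^{-1})\|_F$ and $\|\bar\Omega-S^{-1}\|_F$ are $O_P(\eta+p/n)$, and hence $o_P(1)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:reduce}]
Let $(T_k,D_k)$ be the exact factors of $S^{-1}$ under the $k$th order.
The optimality condition for \eqref{eq:lasso} reads
\[
\hat a_{kj}-(S_{JJ})^{-1}S_{Jj}=-\frac{\lambda_{kj}}{2m}(S_{JJ})^{-1}z
\]
for a vector $z$ with entries in $[-1,1]$.
Summing over the rows gives $\|\hat T_k-T_k\|_F\le h\lambda\sqrt p/m$ for every $k$.

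For centered data $S_c=S$.
Otherwise $S_c-S=(S-n\bar x\bar x')/(n-1)$, where $\bar x$ is the sample mean, so $\E\|S_c-S\|_F\le2\tr\Sigma_0/(n-1)=O(p/n)$.
Comparing $\hat D_k=\diag(\hat T_kS_c\hat T_k')$ with $D_k=T_kST_k'$, and using $\|T_k\|\le2h$, we get $\max_k\|\hat D_k-D_k\|_F=O_P(\eta+p/n)$.

Averaging preserves these bounds, and thresholding moves $\tilde T$ by at most $p\delta$ in Frobenius norm. Thus
\[
\|\tilde T_\delta-\bar T\|_F+\|\tilde D-\bar D\|_F=O_P(\eta+p/n).
\]
By Lemma \ref{lem:upper}, $\|\bar T\|$ and $\|\bar D^{-1}\|$ are at most $2h$.
So $\|\tilde T_\delta\|$ and $\|\tilde D^{-1}\|$ are at most $4h$ with probability tending to one.
Now pass from $\tilde T_\delta'\tilde D^{-1}\tilde T_\delta$ to $\bar T'\bar D^{-1}\bar T=S^{-1}-B(S^{-1})$ one factor at a time, using $\tilde D^{-1}-\bar D^{-1}=\tilde D^{-1}(\bar D-\tilde D)\bar D^{-1}$.
This proves the first bound.
The same comparison of $\hat T_k'\hat D_k^{-1}\hat T_k$ with $T_k'D_k^{-1}T_k=S^{-1}$ is uniform in $k$ and proves the second.
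\end{proof}

The next lemma uses the idea, known from the work of Bourgain and Tzafriri \cite{BT}, that a matrix with zero diagonal becomes small on a random set of coordinates.

\begin{lemma}\label{lem:proj}
Let $Q$ be diagonal with independent Bernoulli$(\epsilon)$ diagonal entries, and let $A$ be a fixed symmetric matrix with zero diagonal.
If a random matrix $N$ satisfies $N=QNQ$ and $\|N\|_4\le\|QAQ\|_4$, then $\|\E N\|_4\le2\epsilon^{5/4}\|A\|_4$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:proj}]
We have $\E\|QAQ\|_4^4=\sum_{i,j,k,l}A_{ij}A_{jk}A_{kl}A_{li}\,\epsilon^{\#\{i,j,k,l\}}$.
A nonzero product with a repeated index has $i=k$ or $j=l$.
Such products are nonnegative, carry a weight of at most $\epsilon^2$, and sum to at most $2\sum_i((A^2)_{ii})^2\le2\|A\|_4^4$.
All other nonzero products have weight $\epsilon^4$.
Hence $\E\|N\|_4^4\le(\epsilon^4+2\epsilon^2)\|A\|_4^4$.

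Let $\E N=\sum_is_iu_iv_i'$ be a singular value decomposition.
As $|Nv_i|^2=(Qv_i)'N'Nv_i$, H\"older's inequality with exponents $2,4,4$ gives
\[
s_i=\E\,(Qu_i)'Nv_i
\le\E\big[|Qu_i|\,|Qv_i|^{1/2}|N'Nv_i|^{1/2}\big]
\le\epsilon^{3/4}\big(\E|N'Nv_i|^2\big)^{1/4}.
\]
Summing fourth powers, $\|\E N\|_4^4\le\epsilon^3\,\E\|N\|_4^4\le3\epsilon^5\|A\|_4^4$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\Omega$ be fixed, with eigenvalues in $[1/h,h]$, and draw $M\ge2$ independent uniform orders.
Then $P\big(\|B(\Omega)\|_F\ge c\|\Omega^\circ\|_4^2\big)\ge c$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:lower}]
We bound the variance in \eqref{eq:var} from below by comparing the rows of $U$ that come early in the order with those that come late.
Put $\beta=\|\Omega^\circ\|_4$, which we may assume positive, $\Sigma=\Omega^{-1}$ and $\Lambda=(\diag\Sigma)^{-1}$. Then
\[
\|\Omega-\Lambda\|_4\ge\beta/2,\qquad
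\|\Sigma^\circ\|_4\le2\|\Omega^{-1}-(\diag\Omega)^{-1}\|_4\le2h^2\beta .
\]
Generate a uniform order by sorting independent uniform variables $t_1,\ldots,t_p$ on $[0,1]$.
Let $T,D,U$ be the corresponding matrices.
For $0<\epsilon\le1/2$ let $F=\{j:t_j<\epsilon\}$ and $L=\{j:t_j>1-\epsilon\}$.
The coordinate projections $Q_F$ and $Q_L$ each have the law of $Q$ in Lemma \ref{lem:proj}.

Since $F$ is an initial segment of the order, $(T_{FF},D_{FF})$ are the factors of $(\Sigma_{FF})^{-1}$, and the rows of $U$ indexed by $F$ are supported in $F$.
So $Q_FU=Q_F\Lambda+N_F$ with $N_F=Q_FN_FQ_F$, and \eqref{eq:factor} gives
\[
\|N_F\|_4\le C\|(\Sigma_{FF})^{-1}-\Lambda_{FF}\|_4\le C\|Q_F\Sigma^\circ Q_F\|_4 .
\]
Since $L$ is a final segment, the rows of $\Omega=T'U$ indexed by $L$ read $\Omega_{L\cdot}=(T_{LL})'U_{L\cdot}$.
In particular $(T_{LL},D_{LL})$ are the factors of $\Omega_{LL}$.
So $Q_LU=(Q_L+N_L)\Omega$, where $N_L$ is the transpose of $(T_{LL})^{-1}-I$ padded with zeros.
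Applying \eqref{eq:factor} to $\Omega_{LL}$ and its diagonal gives $\|N_L\|_4\le C\|Q_L\Omega^\circ Q_L\|_4$.

It follows that
\[
K:=\E[(Q_L-Q_F)U]=\epsilon(\Omega-\Lambda)+(\E N_L)\Omega-\E N_F .
\]
By Lemma \ref{lem:proj}, $\|K\|_4\ge(\epsilon/2-C\epsilon^{5/4})\beta$.
Fix $\epsilon$, depending only on $h$, so small that $\|K\|_4\ge\epsilon\beta/4$.

The matrix $Q_L-Q_F$ has mean zero and spectral norm at most one.
Thus $|Kx|^2\le\E|Ux-\E Ux|^2$ for every vector $x$.
On the other hand, \eqref{eq:var} with $V=U_*$ gives $x'B(\Omega)x\ge(hM)^{-1}\sum_k|U_kx-U_*x|^2$.
Replacing $U_*x$ by the average of the $U_kx$ can only decrease this sum.
As the $U_k$ are independent copies of $U$,
\[
x'\,\E B(\Omega)\,x\ge\frac{1-1/M}{h}\,\E|Ux-\E Ux|^2\ge\frac{|Kx|^2}{2h}.
\]
Therefore $\E\|B(\Omega)\|_F\ge\|\E B(\Omega)\|_F\ge\|K\|_4^2/(2h)\ge c\beta^2$.
By Lemma \ref{lem:upper}, $\|B(\Omega)\|_F\le C\beta^2$ always.
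Together these give $P(\|B(\Omega)\|_F\ge c\beta^2/2)\ge c/(2C)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:false}]
(a) By the law of large numbers, the least squares factors under each of the two orders converge in probability to the population factors.
The two sampled orders differ with probability $1/2$, independently of the data.
In that case the error tends to $\sqrt{82}/42>1/5$ by \eqref{eq:exbias}.
Otherwise it tends to zero.

(b) This is the standard packing argument.
We use Fano's inequality in the following form \cite[Section 2.7.1]{Tsybakov}.
If $R\ge2$ distributions all have Kullback--Leibler divergence at most $\kappa$ from one reference distribution, then any rule for identifying them errs, under at least one of them, with probability at least $1-(\kappa+\log2)/\log R$.

The symmetric matrices form a space of dimension $q=p(p+1)/2$.
In its Frobenius ball of radius $1/2$ about $I$, choose a maximal set of points with mutual distances at least $1/4$.
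The balls of radius $1/4$ about these points cover the larger ball, so by volume there are $R\ge2^q$ points.
Each point $\Omega$ has eigenvalues $\mu_i\in[1/2,3/2]$.
The divergence of $n$ draws of $N(0,\Omega^{-1})$ from $n$ draws of $N(0,I)$ is
\[
\frac n2\sum_i\big(\mu_i^{-1}-1+\log\mu_i\big)
\le\frac n2\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le\frac n4 .
\]
Adjoining independent randomization does not change it.
Selecting the point nearest to $\hat\Omega$ identifies $\Omega$ whenever $\|\hat\Omega-\Omega\|_F<1/8$.
Since $n/q\to0$, Fano's inequality proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Put $H=\Omega_0-S^{-1}+B(S^{-1})$.
By Lemma \ref{lem:reduce},
\[
\|\tilde\Omega_\delta-\Omega_0\|_F=\|H\|_F+O_P(\eta+p/n).
\]

\emph{The rate and sufficiency.}
If $M=1$, then $B(S^{-1})=0$.
If $M\ge2$, Lemma \ref{lem:upper} gives
\[
\|B(S^{-1})\|_F\le C\|(S^{-1})^\circ\|_4^2
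\le Cb+C\|S^{-1}-\Omega_0\|_4^2\le Cb+C\|S^{-1}-\Omega_0\|_F .
\]
With \eqref{eq:Sinv} this proves \eqref{eq:rate}, and hence sufficiency.

\emph{Necessity of $p^2=o(n)$.}
Suppose that $p^2/n$ is bounded away from zero along a subsequence.
Along it, $p\to\infty$.
Since $B(S^{-1})\succeq0$,
\[
\Sigma_0^{1/2}H\Sigma_0^{1/2}\succeq I-(I+G)^{-1}.
\]
Let $g_i$ be the eigenvalues of $G$.
Taking the trace over the span of the eigenvectors with $g_i>0$, we obtain
\begin{equation}\label{eq:pos}
h\sqrt p\,\|H\|_F\ge\sum_{g_i>0}\frac{g_i}{1+g_i}
\ge\frac14\sum_i(|g_i|+g_i)
\ge\frac14\Big(\frac{\|G\|_F^2}{\|G\|}+\tr G\Big).
\end{equation}
Here $\tr G$ has mean zero and variance $2p/m$.
Conditioning on column $j$ of $Y$ shows that $\frac m{p-1}\sum_{i\ne j}G_{ij}^2$, for fixed $j$, is distributed as a product of independent variables $\chi_m^2/m$ and $\chi_{p-1}^2/(p-1)$.
It has mean one and variance tending to zero, and so does its average over $j$.
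Thus $\|G\|_F^2\ge p^2/(2m)$ with probability tending to one.
By \eqref{eq:DS} and \eqref{eq:pos}, $\|H\|_F\ge cp/\sqrt n$ with probability tending to one, so consistency fails.

\emph{Necessity of $b\to0$.}
We may now assume $p^2=o(n)$.
Suppose that $b\ge b_0>0$ along a subsequence, so that $M\ge2$ along it.
By \eqref{eq:Sinv}, $\|(S^{-1})^\circ\|_4^2\ge b_0/2$ with probability tending to one.
The orders are independent of the data, so Lemma \ref{lem:lower} applies to $S^{-1}$ conditionally on the data.
It gives $\liminf P(\|B(S^{-1})\|_F\ge cb_0/2)\ge c$ along the subsequence.
Since $\|H-B(S^{-1})\|_F=o_P(1)$ by \eqref{eq:Sinv}, consistency fails again.

Finally, Lemma \ref{lem:reduce} gives $\|\bar\Omega-\Omega_0\|_F=\|\Omega_0-S^{-1}\|_F+o_P(1)$.
The statement on $\bar\Omega$ follows from \eqref{eq:Sinv} and from the argument around \eqref{eq:pos}, which applies unchanged with $\Omega_0-S^{-1}$ in place of $H$.
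\end{proof}

\end{document}
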